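# Holomorphic Readout Suffices for the Universality of an Atom in Front of a Mirror

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehlers et al. proved that an atom in front of a mirror, in its linear-transducer limit, approximates fading-memory maps with an explicit error bound and an explicit readout period. We give a short proof of their theorem. Because the input is real, the readout needs only real parts of holomorphic polynomials in the mode amplitudes, and oscillation frequencies alone isolate these. Decay rates never have to be separated, so the algebraic number theory of the original proof drops out. One interpolation estimate replaces the matching and extrapolation of Volterra kernels. We obtain the same conclusion at the same operating point, from fewer of its conditions and with a device error term four times smaller.

## 1 Introduction

How much of a reservoir's state must be read out for the reservoir to be universal? Stable linear systems are universal when followed by an arbitrary polynomial of the state [2, 3], and classes of Gaussian quantum reservoirs are universal too [4]. The atom–mirror device of Ehlers, Nguyen, Sinha, Daigle, Sawyer, Nurdin and Soh [1] offers only the time-resolved moments of one quadrature. Theorem 1 of Ref. [1] shows that these suffice, with explicit rates.

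That proof, the only one we know, prescribes Volterra kernels order by order (see Ref. [5] for a related construction). It therefore resolves every sum of eigenvalues and conjugate eigenvalues up to the readout order. Some of these sums share an imaginary part. Separating their real parts takes a norm estimate in a cyclotomic field, and protecting that separation is the most expensive requirement on the frequency comb.

In this work we show that those sums need not be separated. We decode the recent inputs by a complex-linear map and evaluate the target polynomial on the result. The composite contains no conjugated amplitude, and in each moment every such monomial has a frequency of its own (Box 1).

The other ingredients have precedents. Decoding by a Vandermonde inverse before applying a nonlinearity is the strategy of Orvieto et al. [6] for finite sequences. Our decoded vector is the "network encoded input" of Verzelli et al. [7], who computed it for cyclic reservoirs. Zeng et al. [8] recover state monomials from the moments of one output under a non-resonance condition. From Ref. [1] we take the model, the operating point with its roots of unity and graded defects, the coherent-state reduction, the selection of exponentials by time integration, and the estimate for the coefficients of the node polynomial. Whatever we use from these works is proved below.

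> **Box 1 | The proof in plain terms.** *Storage:* treat the input history as the coefficients of a power series. Each of the $M$ modes stores the value of that series at one point. *Decoding:* the polynomial interpolating those values has nearly the last $M$ inputs as its coefficients. *Readout:* time-weighted moments give the real part of any holomorphic polynomial in the stored values. Choose the one that decodes the inputs and then applies the target.

## 2 Results

### 2.1 Mode-space model and readout

We use the model of Ref. [1] with $K=M\ge2$ modes, numbered $j=0,\dots,M-1$, and readout order $N\ge1$. A dot denotes the bilinear product. The state obeys

$$
\dot\rho=\sum_j\Big(\big[(\Gamma a)_j\rho,\,a_j^\dagger\big]+\mathrm{h.c.}\Big)-i\eta u(t)\big[\alpha\cdot(a+a^\dagger),\rho\big],\tag{1}
$$

$$
\Gamma=i\Omega+E,\qquad E=\tfrac{\gamma}{2}vv^{\mathsf T}+\tfrac{\gamma_g}{2}\alpha\alpha^{\mathsf T}.
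$$

Here $\eta,\gamma,\gamma_g>0$, and the coupler profile $v$ and emission profile $\alpha$ are real unit vectors. The matrix $\Omega$ is diagonal, with entries

$$
\Omega_j=(n_1+j)\Delta_0+g_0\beta^{-j},\qquad \beta=4N+1,\quad g_0>0.
$$

The integer $n_1$ is arbitrary, which covers both the laboratory frame and the rotating frame.

Each input $u_k\in[-u_{\max},u_{\max}]$ is applied for a time $T_{\rm on}>0$ ending at $t_k$. An undriven window of length $T_{\rm off}>0$ follows, and $T=T_{\rm on}+T_{\rm off}$. With $Q=\frac12v\cdot(a+a^\dagger)$ and real weights $W_n$, the output is

$$
\hat y_k=\sum_{n=0}^N\int_0^{T_{\rm off}}W_n(t)\,\mathrm{Tr}\big[Q^n\rho(t_k+t)\big]\,dt,\tag{2}
$$

where $\rho$ is the coherent trajectory driven from the infinite past.

A fading-memory target $y_k=y(u_k,u_{k-1},\dots)$ is a function continuous on $[-u_{\max},u_{\max}]^{\mathbb Z_-}$ in the product topology. We compare it with a real polynomial with symmetric kernels,

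$$
P(s_0,\dots,s_{M-1})=\sum_{n=0}^N\ \sum_{0\le m_1,\dots,m_n<M}h_n(m_1,\dots,m_n)\,s_{m_1}\cdots s_{m_n},
$$

and set

$$
\delta_{MN}=\sup_u|y_k-P(u_k,\dots,u_{k-M+1})|,\qquad
A=\sum_{n=1}^Nn\,2^{2n}u_{\max}^nM^{n-1}\|h_n\|_\infty .
$$

For a target with a convergent Volterra expansion, $P$ is its truncation, and $\delta_{MN}\to0$ as $M,N\to\infty$.

The device constants are

$$
\lambda_\star=\frac{\gamma+\gamma_g}{2M},\qquad \bar r=e^{-\lambda_\star T},\qquad e_0=\|E\|,
$$

$$
s_\alpha=M\max_j\alpha_j^2,\qquad \varepsilon_v=\max_j|Mv_j^2-1|,\qquad \mu=\min_j\min\{|v_j|,|\alpha_j|\}.
$$

The node-placement error is the four-term quantity of Ref. [1],

$$
\bar\varepsilon=2T\Big(\frac{\gamma_gs_\alpha}{2M}+\frac{\gamma\varepsilon_v}{2M}+g_0+\frac{8e_0^2}{\Delta_0}\Big).\tag{3}
$$

### 2.2 Universality with explicit rates

**Theorem 1 (Constructive universality).** *Call an operating point admissible if it satisfies the following.*

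- *(H1) Locked timing: $\Delta_0T\equiv2\pi/M \pmod{2\pi}$ and $\bar r\le1/(2M)$.*
- *(H2) Weak dressing: $\mu>0$ and $\Delta_0\ge\max\{8e_0/\mu,\ 6e_0^2\beta^{M-1}/g_0\}$.*
- *(H3) Small placement error: $\bar\varepsilon\le\min\{1/4,\ 6/M\}$.*

*(a) At every admissible point, and for every $P$, there are continuous real weights such that, for all inputs,*

$$
|y_k-\hat y_k|\le\delta_{MN}+\tfrac14A\,\big(2M\bar r^{\,M}+eM\bar\varepsilon\big),\qquad \bar r^{\,M}=e^{-(\gamma+\gamma_g)T/2}.\tag{4}
$$

*The output equals $P$ exactly on inputs that vanish at all lags $m\ge M$.*

*(b) Let the target have a convergent Volterra expansion, and let $0<\epsilon\le1$. One can choose $(M,N)$, then $T$, then the comb, so that the design conditions D1–D5 of Ref. [1] hold. For the flat coupler, or any coupler passing the test D6, every point so designed is admissible and achieves $|y_k-\hat y_k|\le\epsilon$, with $K=M$ and*

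$$
T=\frac{O(M\ln M+\ln\epsilon^{-1})}{\gamma+\gamma_g}.
$$

*The implied constant depends only on $\sup|y|$. Every continuous fading-memory target can likewise be approximated to accuracy $\epsilon$.*

Conditions D1–D6 are restated in Sec. S.1.5. The bound in Ref. [1] is Eq. (4) without the factor $\frac14$. The entry $6/M$ in H3 keeps the nodes distinct; Ref. [1] uses the stronger requirement $\bar\varepsilon<\sin(\pi/M)$ for that purpose. The physical scope is unchanged. The theorem concerns expectation values under Eq. (1), and the mode number, comb and rate $\gamma_g$ are settings chosen after the accuracy.

The scaling statement of Ref. [1] also follows.

**Corollary 1 (Scaling).** *If $\delta_{MN}\le\epsilon/2$, then accuracy $\epsilon$ is reached at every $(M',N')$ with $M'\ge M$ and $N'\ge N$. The space of exactly matchable kernel blocks grows strictly with $M$ and with $N$.*

## 3 Discussion

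Table 1 compares the two arguments.

| Step | Ref. [1] | This proof |
|---|---|---|
| Locating eigenvalues | Neumann series, Schur complement, Rouché's theorem | The eigenvector equation |
| Separating frequencies | Graded defects | Graded defects |
| Separating decay rates | Norm bound in a cyclotomic field | Not needed |
| Constructing weights | Determinant asymptotics and analyticity, excluding some $T_{\rm off}$ | Independence of exponentials, for every $T_{\rm off}$ |
| Matching kernels | Tensor Vandermonde inversion over conjugation patterns | Composition with one linear map |
| Bounding the tail | Tensor extrapolation and powers of a companion matrix | One substitution and a Lipschitz estimate |

*Table 1. The ingredients of the two proofs.*

Ref. [1] describes its operating point as separating all mixed eigenvalue sums. We neither use nor rederive that property, since Theorem 1 shows it to be superfluous. The two entries of D1 that protect it can therefore be deleted, and the prime delay lock D3 can be replaced by any delay for which H2 holds. At $M=2$, $N=1$, Ref. [1] estimates that the larger deleted entry demands a bandwidth of $7.3\times10^7\gamma$, against $2.1\times10^4\gamma$ for the entry protecting the defects.

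Two limitations remain. The comb spacing still grows exponentially with $M$, and nothing here applies to the saturable atom.

## 4 Methods

### 4.1 Logic of the proof

Lemma 1 turns H1–H3 into facts about the eigenvalues $\lambda_j$ of $\Gamma$. The mode amplitudes are then nonzero multiples of $z_j=\sum_{m\ge0}u_{k-m}e^{-m\lambda_jT}$. Lemma 2 shows that the output can be made equal to $\mathrm{Re}\,F(z)$ for any complex polynomial $F$ of degree at most $N$. Lemma 3 gives a complex-linear map from $z$ to an approximation of the last $M$ inputs. Taking $F$ to be $P$ composed with this map yields Eq. (4).

### 4.2 Standard results used

We use the continuity of matrix eigenvalues, and the linear independence on any interval of exponentials with distinct complex exponents. To absorb $\ln A$ into the estimate of $T$ we use Markov's inequality [10]: a real polynomial $p$ of degree at most $N$ satisfies $\max_{[-1,1]}|p'|\le N^2\max_{[-1,1]}|p|$. The Stone–Weierstrass theorem enters only for targets without a Volterra expansion.

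## Supplementary Information

## S.1 Proof of Universality

**Roadmap and notation.** Sections S.1.1–S.1.4 prove part (a) at a fixed admissible point, and Sec. S.1.5 proves part (b). For a polynomial or power series, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are norms of its coefficient sequence. For a multi-index $\nu$ we write $|\nu|=\sum_j\nu_j$ and $z^\nu=\prod_jz_j^{\nu_j}$.

### S.1.1 Spectrum of the dressed comb

**Lemma 1 (Spectrum).** *The matrix $\Gamma$ has $M$ simple eigenvalues $\lambda_j$, with the following properties.*

1. *$v\cdot e^{-\Gamma t}\alpha=\sum_jc_je^{-\lambda_jt}$, with every $c_j\neq0$.*
2. *$d\cdot\mathrm{Im}\,\lambda\ne0$ for every nonzero $d\in\mathbb Z^M$ with $\|d\|_1\le2N$.*
3. *The nodes $x_j=e^{-\lambda_jT}$ are distinct, $|x_j|\le1/M$, and $|x_j-\xi_j|\le\bar r\bar\varepsilon$, where the $\xi_j$ are the $M$ roots of $x^M-\bar r^{\,M}$.*

*Proof.* Since $e_0\ge\mathrm{Tr}\,E/M=\lambda_\star$, conditions H1 and H3 give

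$$
g_0T<1<\ln 2M\le e_0T.\tag{S1}
$$

Thus $g_0<e_0$, and H2 gives $\Delta_0\ge8e_0$ and $\Delta_0\ge6\beta g_0$. In particular, the $\Omega_j$ are at least $\frac78\Delta_0$ apart.

If $z$ is farther than $e_0$ from every $i\Omega_j$, then $i\Omega+sE-z$ is invertible for $0\le s\le1$ (the Bauer–Fike argument [9]). The discs $|z-i\Omega_j|\le e_0$ are disjoint, so by continuity in $s$ each contains exactly one eigenvalue $\lambda_j$ of $\Gamma$.

Let $\psi$ be an eigenvector for $\lambda_j$, and let $\psi^\perp$ be $\psi$ with its $j$th entry set to zero. For $l\ne j$ we have $(\lambda_j-i\Omega_l)\psi_l=(E\psi)_l$ and $|\lambda_j-i\Omega_l|\ge\frac34\Delta_0$. Therefore

$$
\tfrac34\Delta_0\|\psi^\perp\|\le e_0\big(|\psi_j|+\|\psi^\perp\|\big).
$$

As $e_0\le\Delta_0/8$, we may normalize $\psi_j=1$, and then $\|\psi^\perp\|\le2e_0/\Delta_0\le\mu/4$. Row $j$ of the eigenvector equation now gives

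$$
|\lambda_j-i\Omega_j-E_{jj}|=|(E\psi^\perp)_j|\le2e_0^2/\Delta_0.\tag{S2}
$$

*Property 1.* The bound on $\psi^\perp$ gives

$$
|v\cdot\psi|\ge\tfrac34|v_j|,\qquad|\psi\cdot\alpha|\ge\tfrac34|\alpha_j|,\qquad|\psi\cdot\psi-1|\le\tfrac1{16}.\tag{S3}
$$

Since $\Gamma^{\mathsf T}=\Gamma$, eigenvectors for different eigenvalues have zero dot product. Expanding $\alpha$ in eigenvectors yields $c_j=(v\cdot\psi)(\psi\cdot\alpha)/(\psi\cdot\psi)\ne0$.

*Property 2.* Write $\mathrm{Im}\,\lambda_j=(n_1+j)\Delta_0+\sigma_j$. By Eq. (S2) and H2,

$$
\tfrac23g_0\beta^{-j}\le\sigma_j\le\tfrac43g_0\beta^{-j}.
$$

If $j$ is the first index with $d_j\ne0$, then

$$
0<g_0\beta^{-j}\Big(\frac23-\frac43\cdot\frac{2N}{\beta}\Big)\le|d\cdot\sigma|\le\frac83Ng_0<\Delta_0 .
$$

So $d\cdot\mathrm{Im}\,\lambda$ is nonzero even modulo $\Delta_0$.

*Property 3.* By H1, $x_j=\xi_je^{-\phi_j}$, where

$$
\xi_j=\bar r\,e^{-2\pi i(n_1+j)/M},\qquad \phi_j=\big(\lambda_j-\lambda_\star-i(n_1+j)\Delta_0\big)T .
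$$

We have $2M(E_{jj}-\lambda_\star)=\gamma(Mv_j^2-1)+\gamma_g(M\alpha_j^2-1)$, and $|M\alpha_j^2-1|\le s_\alpha$ because $s_\alpha\ge1$. Equations (3) and (S2) then give $|\phi_j|\le\bar\varepsilon/2\le\frac18$. Hence $|x_j-\xi_j|\le\bar r\bar\varepsilon$ and $|x_j|\le2\bar r\le1/M$. The argument of $x_j$ differs from that of $\xi_j$ by at most $3/M<\pi/M$, so the nodes are distinct. ∎

### S.1.2 Coherent trajectory and measured moments

A coherent state $\rho=|\zeta\rangle\langle\zeta|$ satisfies $a_j\rho=\zeta_j\rho$ and $[a_j^\dagger,\rho]=\partial\rho/\partial\zeta_j$. It therefore solves Eq. (1) when $\dot\zeta=-\Gamma\zeta-i\eta u(t)\alpha$. Since $|x_j|<1$, every $\mathrm{Re}\,\lambda_j$ is positive, and the driven trajectory is

$$
\zeta(t_k+t)=-i\eta\sum_{m\ge0}u_{k-m}\int_0^{T_{\rm on}}e^{-\Gamma(t+mT+s)}\alpha\,ds,\qquad0\le t\le T_{\rm off}.
$$

Put $U(x)=\sum_{m\ge0}u_{k-m}x^m$ and $z_j=U(x_j)$. By Lemma 1,

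$$
f(t):=v\cdot\zeta(t_k+t)=\sum_jb_jz_je^{-\lambda_jt},\qquad b_j=-i\eta c_j\frac{1-e^{-\lambda_jT_{\rm on}}}{\lambda_j}\ne0.\tag{S4}
$$

The operator $e^{2sQ-s^2/2}=e^{s\,v\cdot a^\dagger}e^{s\,v\cdot a}$ has expectation $e^{s(f+\bar f)}$. Define the Hermite polynomials by $e^{sx-s^2/2}=\sum_n\mathrm{He}_n(x)s^n/n!$. Comparing powers of $s$ gives

$$
\mathrm{Tr}\big[\mathrm{He}_n(2Q)\,\rho(t_k+t)\big]=\big(f(t)+\bar f(t)\big)^n.\tag{S5}
$$

### S.1.3 Selecting the holomorphic monomials

**Lemma 2 (Holomorphic readout).** *For every $F\in\mathbb C[z_0,\dots,z_{M-1}]$ of degree at most $N$, there are continuous real weights with $\hat y_k=\mathrm{Re}\,F(z)$ for all inputs.*

*Proof.* Fix a multi-index $\nu$ with $|\nu|=n\le N$. By Eq. (S4), $(f+\bar f)^n$ is a linear combination, with nonzero input-independent coefficients, of the terms

$$
z^\kappa\,\bar z^{\kappa'}e^{-(\kappa\cdot\lambda+\kappa'\cdot\bar\lambda)t},\qquad|\kappa|+|\kappa'|=n.
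$$

Suppose that $\kappa\cdot\lambda+\kappa'\cdot\bar\lambda=\nu\cdot\lambda$. Taking imaginary parts and applying Lemma 1(2) to $d=\kappa-\kappa'-\nu$ gives $\kappa-\kappa'=\nu$. Summing the entries,

$$
|\kappa|-|\kappa'|=n=|\kappa|+|\kappa'|,
$$

so $\kappa'=0$ and $\kappa=\nu$. Thus $z^\nu$ is the only monomial that multiplies $e^{-(\nu\cdot\lambda)t}$, whatever coincidences occur among the other exponents.

The distinct exponentials in the expansion are linearly independent in $L^2[0,T_{\rm off}]$. Inverting their Gram matrix gives a continuous function whose integral against $e^{-(\nu\cdot\lambda)t}$ is one, and against each of the others is zero. A constant multiple $w_\nu$ of this function satisfies

$$
\int_0^{T_{\rm off}}w_\nu\,(f+\bar f)^n\,dt=z^\nu\qquad\text{for all inputs.}
$$

For $F=\sum_\nu F_\nu z^\nu$, define the weights by the polynomial identity

$$
\sum_{n=0}^NW_n(t)x^n=\sum_\nu\mathrm{Re}\big[F_\nu w_\nu(t)\big]\,\mathrm{He}_{|\nu|}(2x).
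$$

Since $f+\bar f$ is real, Eqs. (2) and (S5) give $\hat y_k=\mathrm{Re}\,F(z)$. ∎

### S.1.4 From stored values to inputs: decoding and the error bound

Put $\theta=2\bar r^{\,M}+e\bar\varepsilon$. By H1 and H3, $\theta\le\frac18+\frac e4<1$. For a power series $G$ with bounded complex coefficients, let $G_{<M}$ be its truncation to degree less than $M$. Let $\mathcal IG$ be the polynomial of degree less than $M$ that agrees with $G$ at the nodes.

**Lemma 3 (Decoding).** $\ \|\mathcal IG-G_{<M}\|_\infty\le\theta\,\|G\|_\infty$.

*Proof.* Write $\prod_j(x-x_j)=x^M-R(x)$. Compare this with $\prod_j(x-\xi_j)=x^M-\bar r^{\,M}$ by changing one factor at a time. Each factor has $\ell^1$ norm at most $1+1/M$, and this norm is submultiplicative. Lemma 1(3) and $M\bar r\le\frac12$ therefore give

$$
\|R\|_1\le\bar r^{\,M}+M\bar r\bar\varepsilon\,(1+1/M)^{M-1}\le\theta/2 .
$$

The operator $\mathcal I$ is bounded for $\|\cdot\|_\infty$, because the nodes are distinct and lie in the open unit disc. Write $G=G_{<M}+x^MH$. Since $x^M=R(x)$ at every node, $\mathcal IG-G_{<M}=\mathcal I(RH)$, and so

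$$
\|\mathcal IG-G_{<M}\|_\infty\le\|\mathcal I\|\,\|R\|_1\|H\|_\infty\le\tfrac\theta2\,\|\mathcal I\|\,\|G\|_\infty .
$$

This implies $\|\mathcal I\|\le1+\frac12\|\mathcal I\|$, hence $\|\mathcal I\|\le2$. Substituting back proves the lemma. ∎

*Proof of Theorem 1(a).* Let $\hat u\in\mathbb C^M$ be the coefficient vector of $\mathcal IU$. It is a complex-linear function of $z$, so $F(z)=P(\hat u)$ is a complex polynomial of degree at most $N$. Lemma 2 provides weights with

$$
\hat y_k=\mathrm{Re}\,P(\hat u).
$$

If the input vanishes at all lags $m\ge M$, then $\mathcal IU=U$ and the output is exactly $P$.

In general, Lemma 3 gives $|\hat u_m-u_{k-m}|\le\theta u_{\max}$, and hence $|\hat u_m|\le2u_{\max}$. Replacing the inputs by $\hat u$ changes each degree-$n$ monomial by at most $n2^{n-1}u_{\max}^n\theta$. Consequently

$$
|\hat y_k-P(u_k,\dots,u_{k-M+1})|\le\theta\sum_{n=1}^Nn2^{n-1}u_{\max}^nM^n\|h_n\|_\infty\le\tfrac14AM\theta .
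$$

Adding $\delta_{MN}$ gives Eq. (4). ∎

### S.1.5 The designed operating point and parameter selection

Choose $M\ge\max\{2,N\}$ with $\delta_{MN}\le\epsilon/2$. Let $q$ be the least prime with $q\ge2M+1$, and set

$$
\varepsilon_{\rm t}=\min\Big\{\frac{\epsilon}{4eAM},\frac14,\frac6M\Big\},\qquad
\Lambda=\max\Big\{\ln2M,\frac1M\ln\frac{8MA}{\epsilon}\Big\},\qquad T_{\max}=\frac{2\Lambda}{\lambda_\star}.
$$

Entries containing $A$ are omitted if $A=0$. Apart from the entry $6/M$ discussed after Theorem 1, these are the choices of Ref. [1].

Let $\bar e$ be the larger of $e_0$ and the greatest absolute off-diagonal row sum of $E$. The design takes $T_{\max}/2\le T\le T_{\max}$ and $\alpha_j\propto\sin(\omega_j\tau/2)$, where $\tau$ is the round-trip delay and $\omega_j=(n_0+j)\Delta_0+g_0\beta^{-j}$. Its conditions are as follows.

- **D1.** $\Delta_0$ is at least each of
$$
8q\sqrt M\,\bar e,\quad\frac{64e_0^2T_{\max}}{\varepsilon_{\rm t}},\quad\frac{384Ne_0^2T_{\max}\beta^{M-1}}{\varepsilon_{\rm t}},\quad32\pi Ng_0(4N)^{q-2},\quad\frac{512NMe_0^2(4N)^{q-2}}{\gamma_g}.
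$$
- **D2.** $\Delta_0T\in2\pi(\mathbb N+1/M)$.
- **D3.** $\Delta_0\tau=2\pi p/q$ for an integer $0<p<q$, and $(2n_0\bmod q)\in\{1,\dots,q-2M+1\}$.
- **D4.** $\gamma_g/\gamma\le\min\{\varepsilon_{\rm t}/(16s_\alpha\Lambda),\ 1/(8Ns_\alpha)\}$.
- **D5.** $g_0=\varepsilon_{\rm t}/(8T_{\max})$.
- **D6.** $\varepsilon_v\le\varepsilon_{\rm t}/(16\Lambda)$.

*Proof of Theorem 1(b).*

**Step 1: the conditions can be met.** For every unit vector $\alpha$ we have $s_\alpha\le M$, $e_0\le(\gamma+\gamma_g)/2$ and $\bar e\le\sqrt M\,e_0$. Using these bounds, choose $\gamma_g$ by D4, put $T=\Lambda/\lambda_\star$, and define $g_0$ by D5. Take $\Delta_0$ in the progression D2 and large enough for D1. Then meet D3 with $p=1$ and $n_0\equiv1\pmod q$. Condition D6 is automatic for the flat coupler $v_j=1/\sqrt M$.

**Step 2: every designed point is admissible.** H1 follows from D2 and $\lambda_\star T\ge\Lambda\ge\ln2M$.

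The four terms in the bracket of Eq. (3) are each at most $\varepsilon_{\rm t}/(8T_{\max})$, by D4, D6, D5 and the second entry of D1 respectively. Hence $\bar\varepsilon\le\varepsilon_{\rm t}$, which gives H3. Equation (S1), which used only H1 and H3, now gives $g_0<e_0$.

For H2, note that D3 places $2(n_0+j)\bmod q$ in $\{1,\dots,q-1\}$. Therefore

$$
|\sin(\pi p(n_0+j)/q)|\ge\sin(\pi/q)\ge2/q.
$$

The angle $\omega_j\tau/2$ differs from $\pi p(n_0+j)/q$ by at most $g_0\tau/2<\pi e_0/\Delta_0<1/q$. After normalization, $|\alpha_j|\ge1/(q\sqrt M)$. Also $|v_j|\ge\sqrt{(1-\varepsilon_v)/M}\ge1/(q\sqrt M)$. Thus $\mu\ge1/(q\sqrt M)$, and the first and third entries of D1, with D5, imply H2.

These bounds and Eq. (S3) also give the overlap margins $(1-\varepsilon_v)/(2\sqrt M)$ and $1/(2q\sqrt M)$ quoted in Ref. [1], for the right eigenvector $\psi$ and its dual $\psi^{\mathsf T}/(\psi\cdot\psi)$.

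**Step 3: accuracy and readout period.** We have $\bar r^{\,M}\le e^{-M\Lambda}$ and $\bar\varepsilon\le\varepsilon_{\rm t}$. So $2AM\bar r^{\,M}$ and $eAM\bar\varepsilon$ are each at most $\epsilon/4$, and Eq. (4) gives $|y_k-\hat y_k|\le\epsilon$. The period satisfies

$$
T\le T_{\max}=\frac4{\gamma+\gamma_g}\max\Big\{M\ln2M,\ \ln\frac{8MA}\epsilon\Big\}.
$$

It remains to bound $A$. On the input cube, $|P|\le C:=1+\sup|y|$. By symmetry of the kernels, $n!\,h_n(m_1,\dots,m_n)=\partial_{m_1}\cdots\partial_{m_n}P(0)$. Applying Markov's inequality to one derivative at a time gives $u_{\max}^n\|h_n\|_\infty\le CN^{2n}$, and hence

$$
MA\le CN^2(4MN^2)^N.
$$

Since $N\le M$, the logarithm of the right side is $\ln C+O(M\ln M)$. This proves the estimate for $T$.

Finally, polynomials in finitely many lags form an algebra that contains the constants and separates points of the compact input space. By Stone–Weierstrass, every continuous target has some $P$ with $\delta_{MN}\le\epsilon/2$. Adding unused variables ensures $M\ge\max\{2,N\}$, and Steps 1–3 apply unchanged. ∎

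## S.2 Scaling: Proof of the Corollary

Pad the kernels of $P$ with zeros to depth $M'$ and order $N'$. The truncation error is unchanged. The selection of Sec. S.1.5, run at $(M',N')$ with the corresponding value of $A$, then achieves accuracy $\epsilon$; the inequality $N\le M$ was needed there only to estimate $T$.

By Theorem 1(a), every polynomial of degree at most $N$ in $M$ lags is matched exactly. These polynomials form nested spaces of dimension $\binom{M+N}{N}$, which increases strictly in each argument. ∎

## References

[1] P. J. Ehlers, P. H. Nguyen, K. Sinha, N. Daigle, T. W. Sawyer, H. I. Nurdin and D. Soh. A single atom in front of a mirror is a universal reservoir computer. arXiv:2608.10382 (2026).

[2] S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* **32**, 1150–1161 (1985).

[3] L. Grigoryeva and J.-P. Ortega. Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems. *J. Mach. Learn. Res.* **19** (2018); arXiv:1712.00754.

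[4] J. Nokkala et al. Gaussian states of continuous-variable quantum systems provide universal and versatile reservoir computing. *Commun. Phys.* **4**, 53 (2021).

[5] D. Soh. Computational superiority of non-Markovian Kerr feedback in continuous-variable quantum reservoir computing. arXiv:2606.06689 (2026).

[6] A. Orvieto, S. De, C. Gulcehre, R. Pascanu and S. L. Smith. Universality of linear recurrences followed by non-linear projections: finite-width guarantees and benefits of complex eigenvalues. *ICML* (2024); arXiv:2307.11888.

[7] P. Verzelli, C. Alippi, L. Livi and P. Tiňo. Input-to-state representation in linear reservoirs dynamics. arXiv:2003.10585 (2020).

[8] S. Zeng, S. Waldherr, C. Ebenbauer and F. Allgöwer. Ensemble observability of linear systems. arXiv:1507.01841 (2015).

[9] F. L. Bauer and C. T. Fike. Norms and exclusion theorems. *Numer. Math.* **2**, 137–141 (1960).

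[10] A. A. Markov. On a problem of D. I. Mendeleev. *Zap. Imp. Akad. Nauk, St. Petersburg* **62**, 1–24 (1889).
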